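# THE WORST-CASE TIME HORIZON OF STRATIFIED SIMULATION OF COALESCENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how long a stratified particle scheme can follow Smoluchowski's coagulation equation. We take the worst case over initial data, test sets, and the kernels for which the scheme was designed, namely those whose modified kernel is bounded by 1. Gronwall's lemma lets errors grow like $e^{CT}$ up to time $T$. We prove that the true worst-case amplification is $\exp(\Theta(T/\sqrt{\log T}))$. With $N$ particles and time step $1/N$, the mean square error therefore decays like a power of $N$ up to a time of order $\log N\sqrt{\log\log N}$. We construct kernels for which, by a larger multiple of that time, the mean square error reaches order $1/\log\log N$. This lower bound covers all point sets chosen independently of the problem, with any dependence between time steps, provided that they are unbiased or that the time step is at least a fixed negative power of $N$.

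## 1 INTRODUCTION

Coagulation equations describe how drops in a spray, or particles in a colloid, grow by merging. Particle methods for these equations are usually analyzed on a fixed time interval, as the number of particles increases. One also needs to know how long a given number of particles remains sufficient.

Let $f_t(i)$ be the fraction of the mass carried by clusters of size $i\in\mathbb N^*$ at time $t$, and put $c_t(i):=f_t(i)/i$. Let $K\ge0$ be the symmetric coagulation kernel, into which we absorb the total mass, and let $\tilde K(i,j):=K(i,j)/j$ be the modified kernel. Smoluchowski's equation reads $f_t'=Q(f_t,f_t)$, where
$$\langle\varphi,Q(f,g)\rangle:=\sum_{i,j}\tilde K(i,j)f(i)g(j)\big(\varphi(i+j)-\varphi(i)\big).\tag{1}$$
Stochastic algorithms based on this form were given by Babovsky (1999) and Eibeck and Wagner (2001). El Haddad et al. (2012) proposed a version that sorts the particles and uses stratified points. They assumed $\tilde K$ bounded, observed a reduced variance at time 1, and left variance estimates for the simulation as future work. We choose the unit of time so that $\tilde K\le1$. By symmetry, this means
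$$K(i,j)\le\min(i,j),$$
and we call such kernels *admissible*.

Quasi-Monte Carlo versions of the algorithm were analyzed by Lécot and Wagner (2004) and Lécot et al. (2019). Rates for the Marcus–Lushnikov process, for other classes of kernels, were obtained by Kolokoltsov (2010), Cepeda and Fournier (2011), and Baudelet and Catellier (2026). These results concern fixed time intervals. Instability has also been studied. Menon and Pego (2008) found sensitive dependence on tails for the solvable kernels, and Herrmann, Niethammer, and Velázquez (2017) examined oscillations for kernels of homogeneity one. To our knowledge, the best stability bound available for all admissible kernels is Gronwall's $e^{CT}$, and it was not known whether it is attained.

The aim of this paper is to find the exact growth and the limit that it places on the scheme. In Section 2 we show that the flow of (1) is Lipschitz in $\ell^1$ with constant $\exp(CT/\sqrt{\log T})$. In Section 3 we deduce that the stratified scheme has mean square error at most $\exp(CT/\sqrt{\log T})(\Delta t+1/N)$. In Section 4 we construct a family of unstable admissible kernels. In Section 5 we use it to show that the order $T/\sqrt{\log T}$ is sharp, both for the equation and for the scheme with points chosen in advance.

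Throughout, $\|\cdot\|$ is the $\ell^1$ norm, and $C,\gamma$ are positive constants that may change from line to line.

## 2 STABILITY OF THE COAGULATION EQUATION

We have $\|Q(f,g)\|\le2\|f\|\|g\|$, so (1) defines a smooth flow $S_t$ on probability vectors. Fix an admissible kernel, a solution $f_t$ and $T\ge3$. Put $\lambda:=(\log T)^{-1/2}$ and $m(r):=\min(r,1/r)$. For real $z>0$, define
$$u_t(z):=\sum_jm(j/z)f_t(j),\qquad u^*(z):=\sup_{t\le T}u_t(z),\qquad D_t:=\sum_{i,j}K(i,j)^2c_t(i)c_t(j).$$
Note that $\int_0^\infty u_t(z)\,dz/z=2$. The first lemma says that the bulk of the mass can visit only $O(T/\log T)$ dyadic scales.

**Lemma 1** *We have $\int_0^\infty u^*(z)\,dz/z\le C\lambda^2T$ and $\int_0^TD_t\,dt\le C\lambda^2T$.*

*Proof.* Let $\Lambda(r):=\min(r,2-r)^+$ and $h_t(z):=\sum_i\Lambda(i/z)f_t(i)\le u_t(z)$, and put $h^*:=\sup_{t\le T}h_t$. For $r=i/z$ and $r'=j/z$,
$$\tilde K(i,j)\big(\Lambda(r)-\Lambda(r+r')\big)\le2\Lambda(r)m(r')+2m(r)\Lambda(r').$$
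Indeed, we may assume $r<2$. If $r'\ge1/2$, then $\tilde K(i,j)\le\min(1,2/r')\le2m(r')$. If $r'<1/2$, the left side is at most $r'=\Lambda(r')$, and it is positive only when $m(r)\ge1/2$.

Hence $\partial_th_t\ge-4u_th_t$, and so $\log(1+Th^*)\le Th_T+4\int_0^Tu_t\,dt$. Integration gives
$$\int_0^\infty\log\big(1+Th^*(z)\big)\frac{dz}z\le10T.\tag{2}$$
By concavity, $\int h^*\,dz/z\le10T/\log T$. Since $\int_j^{2j}m(z/y)\Lambda(j/y)\,dy/y\ge m(j/z)/4$, we have $u^*(z)\le4\int m(z/y)h^*(y)\,dy/y$. The first bound follows.

Next, put
$$D_t(z):=\sum_{z/2\le i\le z}\ \sum_j\tilde K(i,j)\min(1,j/i)f_t(i)f_t(j).$$
Then $D_t\log2\le\int D_t(z)\,dz/z$ and $D_t(z)\le4h_t(z)u_t(z)$. Testing (1) with the nondecreasing function $\min(i/z,2)$ gives $\int_0^TD_t(z)\,dt\le4$. By (2), the set $\{h^*\ge T^{-1/2}\}$ has $dz/z$-measure at most $20T/\log T$. Treating this set and its complement separately, we obtain $\log2\int_0^TD_t\,dt\le80T/\log T+8\sqrt T$. ∎

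Define
$$\sigma:=\min(1,u^*/\lambda),\qquad w(x):=\exp\Big(-\int_0^x\sigma(z)\frac{dz}z\Big),\qquad\psi(x):=xw(x).$$
Then $w$ is nonincreasing and $\psi'=w(1-\sigma)\ge0$. Lemma 1 gives $e^{-C\lambda T}\le w\le1$.

**Lemma 2** *For all $i$ and $t\le T$, we have $\sum_jK(i,j)c_t(j)\big(\psi(i+j)-\psi(i)\big)\le6\lambda\psi(i)$.*

*Proof.* The sum is at most
$$\int_i^\infty\psi'(z)\sum_{j>z-i}\min(1,i/j)f_t(j)\,dz.$$
The integral over $[i,2i]$ is at most $\psi(i)u_t(i)$. It vanishes unless $u^*<\lambda$ somewhere on that interval, in which case $u_t(i)\le2\lambda$. For $z>2i$, the inner sum is at most $4(i/z)u_t(z)$, and $\psi'u_t\le\lambda w\sigma$. This part is therefore at most $4\lambda i\int_i^\infty w\sigma\,dz/z\le4\lambda\psi(i)$. ∎

**Proposition 1** *There is an absolute constant $C$ such that, for every admissible kernel and every solution $f_t$, the propagator of $e'=Q(e,f_t)+Q(f_t,e)$ between any times $0\le s\le t\le T$ has $\ell^1$ norm at most*
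$$A:=\exp\big(CT/\sqrt{\log T}\big).$$
*In particular, $\|S_tf-S_tg\|\le A\|f-g\|$ for probability vectors $f,g$ and $t\le T$.*

*Proof.* Let $\varphi_s$, $s\le t$, solve the adjoint equation in $\ell^\infty$, with $\|\varphi_t\|_\infty\le1$. We must bound $\|\varphi_s\|_\infty$. Write sizes as subscripts and put $\eta:=\varphi_s/w$. By symmetry of $K$, the adjoint equation is
$$-\psi_i\,\partial_s\eta_i=\sum_jK_{ij}c_j\big(\psi_{i+j}\eta_{i+j}-\psi_i\eta_i-\psi_j\eta_j\big).\tag{3}$$
Let $J_s:=\sum_ic_i\psi_i\eta_i^2=\sum_if_i\varphi_i^2/w_i$. The sums below converge absolutely, because $\eta$ is bounded and $K_{ij}c_ic_j(i+j)\le2f_if_j$. From (1) and (3),
$$\begin{aligned}-J_s'=\frac12\sum_{i,j}K_{ij}c_ic_j\Big[&(\psi_{i+j}-\psi_i)\eta_i^2+(\psi_{i+j}-\psi_j)\eta_j^2\\&+2(\psi_{i+j}-\psi_i-\psi_j)\eta_i\eta_j-\psi_{i+j}(\eta_{i+j}-\eta_i-\eta_j)^2\Big].\end{aligned}$$
Since $\psi$ is nondecreasing and subadditive, $|\psi_{i+j}-\psi_i-\psi_j|\le\sqrt{\psi_i\psi_j}$. Lemma 2 and the Cauchy–Schwarz inequality give
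$$-J_s'\le(6\lambda+\sqrt{D_s})J_s.$$
Lemma 1 gives $\int_0^T\sqrt{D_s}\,ds\le C\lambda T$. As $J_t\le1/\inf w$, we obtain
$$\sum_jf_s(j)|\varphi_s(j)|\le J_s^{1/2}\le e^{C\lambda T}.\tag{4}$$

Now rewrite (3) as
$$-\partial_s\eta_i=\sum_jK_{ij}c_j\frac{\psi_{i+j}}{\psi_i}(\eta_{i+j}-\eta_i)+\eta_i\sum_jK_{ij}c_j\frac{\psi_{i+j}-\psi_i}{\psi_i}-\frac1{\psi_i}\sum_jK_{ij}f_j\varphi_j.$$
The first term is a Markov generator with total rate at most 2. The coefficient of $\eta_i$ in the second is at most $6\lambda$. The third is bounded by $e^{C\lambda T}$, by (4) and $K_{ij}\le i$. The maximum principle gives $\|\varphi_s\|_\infty\le\|\eta\|_\infty\le e^{C\lambda T}$. The last assertion follows by integrating the derivative of $S_t$ along the segment from $f$ to $g$. ∎

## 3 SIMULATION OVER LONG TIMES

We recall the scheme of El Haddad et al. (2012). It uses $N$ particles and a step $\Delta t<1$. At each step the sizes are sorted, $j_1\le\dots\le j_N$, and $N$ points of $[0,1)^3$ are generated. The points are *Latin*: in each coordinate, every interval $[(k-1)/N,k/N)$ contains exactly one of them. A point $V$ selects the indices $k=\lfloor NV_1\rfloor+1$ and $l=\lfloor NV_2\rfloor+1$. The new size of particle $k$ is
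$$j_k+j_l\quad\text{if }V_3<\Delta t\,\tilde K(j_k,j_l),\qquad j_k\quad\text{otherwise}.\tag{5}$$
A point set is *unbiased* if the average of any bounded measurable function over it has the integral of that function as its expectation. The stratified sets of El Haddad et al. are Latin and unbiased.

Let $f^p$ be the empirical distribution after $p$ steps. We study the worst-case mean square error
$$\mathcal E(T):=\sup\ \mathbb E\big(f^{\lfloor t/\Delta t\rfloor}(E)-f_t(E)\big)^2,$$
where the supremum is over admissible kernels, initial distributions $f_0$, times $t\le T$ and sets $E\subset\mathbb N^*$.

**Proposition 2** *Suppose that the initial particles are independent, with average law $f_0$. Suppose that the point sets are Latin, unbiased, and independent of one another and of the initial particles. Then, for $T\ge3$,*
$$\mathcal E(T)\le\exp\big(CT/\sqrt{\log T}\big)\Big(\Delta t+\frac1N\Big).$$

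*Proof.* We expand along the exact flow, in the manner of Kolokoltsov (2010). For probability vectors $f,g$, the remainder $S_tg-S_tf-DS_t(f)(g-f)$ solves the linearized equation with source $Q(d_t,d_t)$, where $d_t=S_tg-S_tf$. By Proposition 1, its norm is at most $2TA^3\|g-f\|^2$.

Let $P=\lfloor t/\Delta t\rfloor$ and $U_p(g):=(S_{(P-p)\Delta t}\,g)(E)$, and put $\xi_p:=f^{p+1}-S_{\Delta t}f^p$. Then
$$U_{p+1}(f^{p+1})-U_p(f^p)=\langle\varphi_p,\xi_p\rangle+r_p,\qquad\|\varphi_p\|_\infty\le A,\quad|r_p|\le2TA^3\|\xi_p\|^2,$$
where $\varphi_p$ depends only on $f^p$.

At most $N\Delta t+1$ points satisfy $V_3<\Delta t$, and their expected number is $N\Delta t$. Hence $\|\xi_p\|\le4\Delta t+2/N$ and $\mathbb E\|\xi_p\|\le4\Delta t$. The conditional mean of $f^{p+1}$ given the past is $f^p+\Delta t\,Q(f^p,f^p)$, so that of $\xi_p$ has norm at most $4\Delta t^2$.

We apply the same expansion to $U_0(f^0)-U_0(f_0)$, replacing the law of each initial particle by its realization, one at a time. This gives $N$ centered increments of norm at most $2/N$.

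Summing, we write $f^P(E)-f_t(E)=X+Y$, where $X$ is a sum of martingale differences and
$$\mathbb EX^2\le CTA^2(\Delta t+1/N),\qquad\mathbb E|Y|\le CT^2A^3(\Delta t+1/N).$$
The term $Y$ includes the difference between times $P\Delta t$ and $t$. Since $|X+Y|\le1$, we have $(X+Y)^2\le2X^2+2|Y|$, and the result follows. ∎

This bound does not distinguish the stratified points from other unbiased Latin points. Its purpose is the dependence on $T$, which we now show to be sharp.

## 4 A FAMILY OF UNSTABLE KERNELS

Section 2 indicates what an extremal example should do. The typical size should grow by a constant factor in each period of length $\varepsilon^{-2}\asymp\log T$, leaving almost no mass behind. This growth should feed a population of mass about $\varepsilon$, in which perturbations double in time about $1/\varepsilon$. We first describe the dynamics of that population, then a reaction network that sustains it, and finally a kernel that realizes the network.

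### 4.1 A Doubling System

For $b,z^0\in\mathbb R^d$ and matrices $W_\theta$, $\theta\in[0,1]$, an *$\alpha$-solution with parameter $\theta$* is a Lipschitz path with $z(0)=z^0$ and
$$|z'-(b-z-W_\theta z^+)|\le\alpha\quad\text{a.e.}\tag{6}$$
Positive parts are taken componentwise, and $|\cdot|$ is the maximum norm. The next proof combines the alternating phase doubling of Kuznetsov (2005) with the approximation method of Funahashi and Nakamura (1993).

**Lemma 3** *There exist $d$, $z^0$, $\alpha>0$, and $b$ and $W_\theta$ with positive entries, $W_\theta$ being Lipschitz in $\theta$, with the following property. Let $z_0,\dots,z_J$ be $\alpha$-solutions on $[0,7n]$, $n\ge1$, with parameters $\theta_0,\dots,\theta_J\in[0,1]$, where $\theta_0=0$ and $\theta_J=1$. If $|z_j-z_{j-1}|\le\alpha$ on this interval for every $j$, then $J\ge2^n$.*

*Proof.* We first prove this property, with a small tolerance $\alpha_0$, for another system $y'=\Phi_\theta(y)$. Let $y=(p,u,v)\in\mathbb C^3$, $y(0)=(1,1,1)$, $\Pi(u):=u/\max(|u|,1/2)$, and
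$$p'=(\mathrm i+1-|p|)p,\qquad v'=10(\operatorname{Im}p)^+\big(e^{\mathrm i\theta}\Pi(u)^2-v\big),\qquad u'=10(-\operatorname{Im}p)^+\big(\Pi(v)-u\big).$$
Along an $\alpha_0$-solution, both $|p|$ and $(\arg p)'$ equal $1+O(\alpha_0)$. Let $t_k\le7k$ be the time at which $\arg p=2\pi k$.

In the first half of a turn, $u$ moves by $O(\alpha_0)$, and $v$ relaxes to its target up to $3e^{-19}+O(\alpha_0)$. In the second half the roles are exchanged. By induction, $|y|\le2$, and $u(t_{k+1})$ is within $1/100$ of the unit complex number $e^{\mathrm i\theta}\Pi(u(t_k))^2$. Thus
$$\arg u(t_{k+1})\equiv2\arg u(t_k)+\theta+e_k\pmod{2\pi},\qquad|e_k|\le1/50.$$

For consecutive paths of the chain, the times $t_k$ differ by $O(\alpha_0)$, and hence so do the values $u(t_k)$. The difference of their arguments therefore has a representative $\Delta_{k,j}\in[-1/10,1/10]$. We have
$$\Delta_{k+1,j}=2\Delta_{k,j}+(\theta_j-\theta_{j-1})+(e_{k,j}-e_{k,j-1}),$$
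because the two sides are congruent modulo $2\pi$ and differ by less than 2. Summing over $j$ gives $\sum_j\Delta_{k+1,j}\ge2\sum_j\Delta_{k,j}+24/25$. Hence $J/10\ge\frac{24}{25}(2^n-1)$, and $J\ge2^n$.

We now pass to the form (6). Linear combinations of positive parts of affine functions are dense in the continuous functions on any compact subset of $\mathbb R^6$ (Leshno et al. 1993). We can thus choose a vector $a$, a matrix $U$ of rank 6, and matrices $A_\theta$ affine in $(\cos\theta,\sin\theta)$, such that
$$|\Phi_\theta(y)+y-A_\theta(Uy+a)^+|\le\alpha_0/2\qquad(|y|\le3).$$
Let $\Gamma_1>0$ exceed every entry of every $UA_\theta$, and let $\Gamma_2,\Gamma_3$ be large. For $z=(\zeta,\xi)$, with $\xi$ scalar, take the system
$$\begin{aligned}\zeta'&=a+\Gamma_1\Gamma_2\mathbf 1-\zeta-(\Gamma_1\mathbf 1\mathbf 1^\top-UA_\theta)\zeta^+-\Gamma_1\xi^+\mathbf 1,\\ \xi'&=\Gamma_2\Gamma_3-\xi-\Gamma_3\mathbf 1^\top\zeta^+-(\Gamma_3-1)\xi^+.\end{aligned}$$
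It has the required signs. Given an $\alpha$-solution, define $y$ by $y'=-y+A_\theta\zeta^+$ and $y(0)=(1,1,1)$. Put $r:=\zeta-Uy-a$ and $\chi:=\Gamma_2-\xi-\mathbf 1^\top\zeta^+$, and choose $z^0$ so that both vanish initially.

As long as $|y|\le3$ and $|r|,|\chi|\le1$, we have $\xi>0$ for large $\Gamma_2$, and $\zeta,\zeta'$ are bounded independently of $\Gamma_2,\Gamma_3$. Moreover,
$$\chi'=-\Gamma_3\chi+O(1),\qquad r'=-r+\Gamma_1\chi\mathbf 1+O(\alpha).$$
So $\chi$ and $r$ are $O(\alpha+1/\Gamma_3)$. For large $\Gamma_3$ and small $\alpha$, the path $y$ is an $\alpha_0$-solution of the first system. Thus $|y|\le2$, and the bounds persist. Since $U$ is injective, paths $z$ within $\alpha$ of each other give paths $y$ within $\alpha_0$. ∎

### 4.2 A Reaction Network

Fix an integer $g$ larger than every column sum of every $W_\theta$. Put $B:=\max(10^8,4g+4)$ and $\beta:=\sum_ib_i$. For a small constant $\delta$, to be chosen below, and for $\varepsilon\to0$, let
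$$\rho:=\varepsilon^{3/2},\qquad\omega:=\delta\varepsilon.$$

A cluster of the network has a *weight* $x\in\mathbb N^*$ and a *state*. Its *level* is the integer $j$ with $B^j\le x<B^{j+1}$, and it is *lean* if $x<3B^j$. The states lie in the free abelian group generated by $H,G_0,G_1,F,X_1,\dots,X_d$. They are these generators, the resting state $R:=0$, and $Y_{i,r}:=-rX_i$ for $1\le r\le g$. A *gatherer* is a cluster of level $j$ in state $G_{j\bmod2}$.

A single cluster changes state as follows.

- **(U1)** A lean $R$ becomes $H$ at rate $\varepsilon^2$, and $F$ at rate $\varepsilon^2$.
- **(U2)** At rate $\rho$, a lean $H$ becomes a gatherer. At the same rate, any other $H$, any $G_0$ and any $G_1$ becomes $R$.
- **(U3)** $F$ becomes $X_i$ at rate $\rho b_i/\beta$, and $Y_{i,r}$ becomes $R$ at rate $\omega$.
- **(U4)** $X_j$ becomes $Y_{i,g}$ at rate $\omega(W_\theta)_{ij}/g$, and $R$ at rate $\omega\big(1-\sum_i(W_\theta)_{ij}/g\big)$.

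A merger adds the weights and adds the states. Only the following mergers occur.

- **(M1)** A lean $H$ absorbs an $R$ of a lower level $i$, with kernel $B^i$.
- **(M2)** A gatherer absorbs an $R$ of its own level $i$, with kernel $\varepsilon B^i$.
- **(M3)** A lean $R$ of level $j$ absorbs an $R$ of level $i\le j-2$, or any cluster of level $i\le j-5$, with kernel $B^i$.
- **(M4)** $X_i$ and $Y_{i,r}$ merge, with kernel equal to the smaller weight.

Gatherers carry mass to the next level. Rule (M1) empties the lower levels, and it keeps gatherers from forming until it has done so. Rule (M3) removes what remains. The states $F,X,Y$ will realize (6). Representing a signed quantity by two rapidly annihilating species is a standard device in chemical computation; see Oishi and Klavins (2011).

Initially all clusters have weight 1 and the total mass is 1. The states $F$, $X_i$ and $Y_{i,1}$ have densities $\varepsilon^{1/2}$, $(z_i^0)^+\varepsilon^2/(\beta\omega)$ and $(-z_i^0)^+\varepsilon^2/(\beta\omega)$. The other clusters are in state $R$.

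The number densities follow mass-action kinetics. Let $\mu_t^\theta$ be the mass distribution on weights and states. It is the law of a *marked unit of mass*, which follows the cluster containing it. Every kernel is at most the smaller weight, so this Markov process has bounded rates. The mass $L_k(t)$ of the levels $\le k$ is nonincreasing in $t$.

At level $j$, the products of (M1) and (M3) and the clusters $F,X_i$ have weight below $4B^j$. By induction, $Y_{i,r}$ has weight below $4(g+1-r)B^j$, including the product $Y_{i,0}=R$ of (M4). Hence only (M2) can give a product of higher level than both partners. We call this event a *birth*. A cluster born at level $j$ has weight below $2B^j$ and is not a gatherer.

Let $\nu_j(t)$ be $B^j$ times the cumulative density of births at level $j$. For $j\ge1$, the number density of level $j$ is at most $\nu_jB^{-j}$, and therefore
$$\nu_{j+1}'\le B\varepsilon\nu_j^2.\tag{7}$$

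We divide time into epochs. In epoch $k$, the *count* of a class of clusters is $B^k$ times the number density of its members of level at least $k-2$. Events are counted in the same unit. All estimates are uniform in $k,t,\theta$, and the constants in $O(\cdot)$ do not depend on $\delta$.

**Lemma 4** *Let $\gamma_0:=B^{-6}/200$, and let $\varepsilon$ be small. There are epochs $[T_k,T_{k+1}]$, $0\le k\le\exp(\gamma_0/(2\varepsilon^2))$, with $T_0=0$ and*
$$\frac1{10B}\le\varepsilon^2(T_{k+1}-T_k)\le\frac1{100},$$
*such that throughout epoch $k$:*

*(i) all but $o(1)$ of the mass lies at levels $k$ and $k+1$, and $L_{k-3}\le\varepsilon^{10}$;*

*(ii) the lean $R$ have count between $1/(20B)$ and $B^2$, and the nonresting clusters have count $O(\varepsilon^{1/2})$.*

*Proof.* Give rank 3 to $F$, rank 2 to $H$ and $X_i$, rank 0 to $R$, and rank 1 to the other states. Let $Z$ be the count weighted by rank. We show by induction that, at time $T_k$:

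- (a) $L_{k-1}\le\varepsilon^{1/4}$, $L_{k-3}\le\varepsilon^{10}$ and $L_{k-6}\le ke^{-\gamma_0/\varepsilon^2}$;
- (b) the lean $R$ of level $k$ have count at least $1/5$;
- (c) $Z\le16B^3\varepsilon^{1/2}$;
- (d) $\nu_j\le2^{k+1-j}\varepsilon^{9/8}$ for $j>k$, and the gatherers of level $k+1$ have count at most $\varepsilon^{6/5}$.

These hold for $k=0$. Assume them for $k$, and write $L:=L_k$ and $s:=\varepsilon^2(t-T_k)$. Let $T_{k+1}$ be the first time at which $L=\varepsilon^{1/4}$. We work on the interval where $T_k\le t\le T_{k+1}$ and $s\le1/100$.

*Step 1: mergers and nonresting clusters.* A merger with a cluster of level $\le k-3$ affects counts only if one partner has weight at least $B^{k-2}/2$. Such partners have number density at most $2B^{2-k}$, and each has these mergers at rate at most $L_{k-3}$. These mergers thus change counts at rate $O(\varepsilon^{10})$, which we call negligible.

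Each merger of two counted clusters lowers their number, so these mergers have total count $O(1)$. Those in which a cluster of level $\ge k$ absorbs one of level $<k$ have total count $O(\varepsilon^{1/4})$, by (a).

No merger raises the total rank, and each nonresting cluster lowers its rank at rate at least $\rho$. Hence
$$Z'\le5B^2\varepsilon^2-\rho Z/3+O(\varepsilon^{10}),\tag{8}$$
and $Z=O(\varepsilon^{1/2})$.

*Step 2: the higher levels.* The $R$ of levels $k-2,k-1,k$ have mass at least $\varepsilon^{1/4}/2$. A lean $H$ of level $>k$ absorbs them at rate at least $\varepsilon^{1/4}/(2B)$. By Step 1, the time integral of the count of such $H$ is $O(\varepsilon^{-1/4})$. The gatherers created at levels $k+1$ and $k+2$ therefore have total count $O(\varepsilon^{5/4})$, since the contribution of (M3) at these levels is negligible.

With (d), this gives $\nu_{k+2}\le\varepsilon^{9/8}/2+O(\varepsilon^{6/5})$. By (7), $\nu_{j+1}(t)\le\nu_{j+1}(T_k)+B\varepsilon^{-1}\nu_j(t)^2$. Induction on $j$ yields
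$$\nu_j\le2^{k+2-j}\varepsilon^{9/8}\qquad(j\ge k+2).\tag{9}$$
This proves (i).

*Step 3: level $k+1$.* Write $\nu:=\nu_{k+1}$. Conservation of mass gives $\nu\le1$. Up to $o(1)$, each birth at level $k+1$ uses an $H$ created at level $k$ during the epoch, so $\nu\le Bs+o(1)$.

A cluster of level $k+1$ and weight at least $4B^{k+1}$ was last enlarged before $T_k$, or by (M2) at its own level, or by (M4). The first two kinds have mass $o(1)$, by (d) and Step 2. The third kind has mass at most $s+o(1)$. Indeed, apart from events of probability $o(1)$, the marked unit reaches the states $F,X,Y$ only through (U1). Consequently
$$1-L\le4\nu+s+o(1)\le(4B+1)s+o(1).\tag{10}$$

Call an $R$ of level $k+1$ *fresh* if its weight is below $2B^{k+1}$. Let $\ell^+$ be $B^{k+1}$ times the number density of fresh clusters. All but $o(1)$ of the clusters born at this level have relaxed to $R$. Rule (U1) lowers $\ell^+$ by at most $2s$. Mergers lower it by $o(1)$, by Steps 1 and 2. So
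$$\ell^+\ge\nu-2s-o(1)\ge\frac{1-L}4-3s-o(1).\tag{11}$$

*Step 4: level $k$, while $L\ge B^{-1/2}$.* The count of the $R$ of level $k$ is then bounded below, so a gatherer of this level merges at rate at least $\gamma\varepsilon$. By Step 1, the time integral of the count of these gatherers is $O(1/\varepsilon)$. Those that relax before reaching level $k+1$ thus have total count $O(\rho/\varepsilon)=o(1)$.

All $R$ of level $k$ are absorbed at a common rate $a(t)$. Put $P:=\exp(-\int_{T_k}^ta)$, and let $\ell$ be the count of the lean $R$ of level $k$. Apart from events of probability $o(1)$, a marked unit still at level $k$ has either used (U1) or never been absorbed. So $L\le P+2s+o(1)$. By (b) and Step 1, $\ell\ge Pe^{-2s}/5-o(1)$. Also, all but $o(1)$ of the $H$ created at level $k$ have led to births, since only $o(1)$ of them take part in (M1). Hence
$$\ell\ge\frac{L-2s}6-o(1),\qquad\nu\ge B\int_0^s\ell\,ds'-o(1).\tag{12}$$

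*Step 5: the duration.* For $s\le1/(10B)$, inequalities (10) and (12) give $L\ge1/2$ and $\ell\ge1/20$. This proves the lower bound on the duration.

Suppose that the epoch lasts until $s=1/100$. At $s=B^{-1/2}$ we must have $L<10B^{-1/2}$, since otherwise (12) gives $\nu\ge4/3-o(1)$. From then on, $\ell^+\ge1/5$ by (11). Fresh clusters become $H$ at rate 1 in the time $s$. By Steps 1 and 2, all but $o(1)$ of these $H$ cease to be lean, each taking a weight of at least $B^{k+1}$ from the levels $\le k$. Thus $L$ falls by at least
$$\tfrac15\big(\tfrac1{100}-B^{-1/2}\big)-o(1)>10B^{-1/2},$$
a contradiction.

Assertion (ii) follows from Step 1, with (12) when $L\ge1/2$ and (11) when $L\le1/2$. At time $T_{k+1}$, (11) gives (b) and (8) gives (c). Step 2 gives (d), because a gatherer present at $T_k$ survives the epoch with probability at most $e^{-\rho/(10B\varepsilon^2)}$.

*Step 6: the lower levels.* Consider the period $s\le1/(10B)$, during which $\ell\ge1/20$. A marked unit at level $k-5$ is absorbed through (M3) at rate at least $B^{-5}/20$. Hence
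$$L_{k-5}(T_{k+1})\le L_{k-6}(T_k)+e^{-\gamma_0/\varepsilon^2}.$$
At levels $k-5,\dots,k-2$, the same lower bound on the rate applies whenever the marked unit is in state $R$. Mergers never raise the rank of a nonresting cluster, so from any state the unit reaches $R$ after at most three transitions, each of rate at least $\rho$. In each interval of length $2/\rho$, it therefore leaves these levels with probability at least $\gamma$. It follows that
$$L_{k-2}(T_{k+1})\le L_{k-6}(T_k)+Ce^{-\gamma\rho/\varepsilon^2}\le\varepsilon^{10}.$$
This gives (a) and completes the induction. ∎

Let $\phi$ be the count of $F$ and $x_i$ that of $X_i$. Let $y_i$ be the sum over $r$ of $r$ times the count of $Y_{i,r}$. Put
$$(\hat x,\hat y):=\frac{\beta\omega}{\rho\phi}(x,y),\qquad z:=\hat x-\hat y.$$
At a change of epoch the factor $B$ cancels, so these variables jump by $O(\varepsilon^9)$ when bounded. We spread each jump over a unit interval of the time $\omega t$.

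**Lemma 5** *For a suitable $\delta$ and all small $\varepsilon$, the path $z$ is an $\alpha$-solution of (6) in the time $\omega t$, over the epochs of Lemma 4. There is $\gamma_1>0$ such that $\|\mu_t^\theta-\mu_t^{\theta'}\|\le\gamma_1\varepsilon$ implies that the two values of $z$ are within $\alpha$.*

*Proof.* The source of $\phi$ is $\varepsilon^2$ times the count of the lean $R$, and its decay rate is $\rho$. Lemma 4(ii) gives $\phi\asymp\varepsilon^{1/2}$ and, within epochs, $\phi'/\phi=O(\rho)=o(\omega)$.

Rules (M1)–(M3) preserve $\phi,x,y$ up to negligible terms. Rule (M4) lowers $x_i$ and $y_i$ at a common rate of at least $x_iy_i/(gB^2)$. In the time $\omega t$ we thus have
$$\begin{aligned}\hat x_i'&=b_i-(1+o(1))\hat x_i-a_i+o(1),\\ \hat y_i'&=(W_\theta\hat x)_i-(1+o(1))\hat y_i-a_i+o(1),\end{aligned}$$
with $a_i\ge\gamma\delta^{-2}\hat x_i\hat y_i$. So $\hat x$ and $\hat y$ are bounded independently of $\delta$. Both $\hat x_i$ and $\hat y_i$ decrease whenever their minimum exceeds $C\delta$, and this minimum is initially zero. Hence $\hat x=z^++O(\delta)$. Subtracting the two equations gives
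$$z'=b-z-W_\theta z^++O(\delta)+o(1),$$
which proves the first assertion.

If two mass distributions are within $\gamma_1\varepsilon$, their epoch indices differ by at most one, by Lemma 4(i). Up to negligible errors, both values of $z$ can be computed with the counts of the smaller index. These counts differ by $O(\gamma_1\varepsilon)$, so the values of $z$ differ by $O(\gamma_1)+o(1)$. ∎

### 4.3 From the Network to a Kernel

We encode states in cluster sizes, in the spirit of the non-uniqueness example of Norris (1999). Choose an integer $q$ and a homomorphism from the group of Section 4.2 to $\mathbb Z/q\mathbb Z$ that is injective on the finite set of states. We identify each state with its residue in $\{0,\dots,q-1\}$.

Let $S$ be a large multiple of $q$. The sizes $1,\dots,q$ are *tokens*. A size $i\ge S$ is a *core*, with weight $\lfloor i/S\rfloor$ and state $i\bmod q$. Define the symmetric kernel $K_\theta$ as follows.

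- For a core $i$ and a token $j$, $K_\theta(i,j)$ is $j$ times the rate at which that core passes to state $i+j\bmod q$ under (U1)–(U4).
- For two cores, $K_\theta$ is $S/q$ times the kernel of the network.
- All other values are zero.

This kernel is admissible. Let $f_0$ give mass $1/(2q)$ to each token, and to the size $S+a$ half the initial mass of state $a$. Thus $f_0$ does not depend on $\theta$. Let $f_t^\theta$ be the solution of (1) with kernel $K_\theta$. Given $T$, we take
$$\varepsilon^2:=\gamma_0/(2\log T),$$
so that the epochs of Lemma 4 cover $[0,T]$.

**Proposition 3** *There is an absolute constant $\gamma>0$ with the following property. For every large $T$ there is a finite set $\Theta\subset[0,1]$ with $\#\Theta\ge\exp(\gamma T/\sqrt{\log T})$ such that, for all sufficiently large $S$,*
$$\sup_{t\le T}\|f_t^\theta-f_t^{\theta'}\|\ge\frac{\gamma}{\sqrt{\log T}}\qquad\text{for all distinct }\theta,\theta'\in\Theta.$$

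*Proof.* Measure the distance between two parameters by $\sup_{t\le T/(2q)}\|\mu_t^\theta-\mu_t^{\theta'}\|$. It is continuous, by Gronwall's lemma. Let $\Theta$ be a maximal set with mutual distances at least $\gamma_1\varepsilon/2$. The open balls of this radius around its elements cover the connected set $[0,1]$. So 0 and 1 are joined by a chain of at most $\#\Theta+1$ links, each shorter than $\gamma_1\varepsilon$. Lemmas 3 and 5 give
$$\#\Theta+1\ge2^{\lfloor\omega T/(14q)\rfloor},$$
which is the required bound on $\#\Theta$.

To transfer the separation, lift (1) to pairs $(x,r)$ of nonnegative integers, which add in mergers and represent the size $Sx+r$. Tokens have $x=0$. As $S\to\infty$, the lifted $\tilde K_\theta$ is bounded by 1 and converges pointwise. For a core with a token as partner, the limit is the transition rate. For a core with a core of weight $x'$ as partner, it is the network kernel divided by $qx'$. For a token with any partner, it is zero.

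In the limit the tokens keep their masses, and the distribution of cores by weight and state is $\frac12\mu^\theta_{t/(2q)}$. Dominated convergence and Gronwall's lemma give convergence of the lifted solutions in $\ell^1$, uniformly on $[0,T]$. The map $(x,r)\mapsto Sx+r$ is injective on $\{r<S\}$, and the mass of this set tends to 1. Since $\Theta$ is finite, all the distances in the statement are at least $\gamma_1\varepsilon/5$ for large $S$. ∎

## 5 LOWER BOUNDS

Let $\operatorname{Lip}(T)$ be the smallest constant such that $\|S_tf-S_tg\|\le\operatorname{Lip}(T)\|f-g\|$ for all admissible kernels, probability vectors $f,g$ and times $t\le T$.

**Proposition 4** *For all large $T$,*
$$\gamma\,\frac T{\sqrt{\log T}}\le\log\operatorname{Lip}(T)\le C\,\frac T{\sqrt{\log T}}.$$

*Proof.* The upper bound is Proposition 1. Two elements of $\Theta$ satisfy $|\theta-\theta'|\le1/(\#\Theta-1)$, and $\|\tilde K_\theta-\tilde K_{\theta'}\|_\infty\le C|\theta-\theta'|$. Let $S^\theta$ be the flow of $K_\theta$. Differentiating $s\mapsto S^\theta_{t-s}f_s^{\theta'}$ gives
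$$\|f_t^\theta-f_t^{\theta'}\|\le2T\operatorname{Lip}(T)\|\tilde K_\theta-\tilde K_{\theta'}\|_\infty.$$
Proposition 3 completes the proof. ∎

We return to the scheme (5). The Latin point sets may now be deterministic or random, with any dependence between steps. We require only that they be *chosen in advance*: their law depends on neither $K$ nor $f_0$, and their joint law with the initial particles does not depend on $K$. The initial particles may be obtained from $f_0$ in any way.

Let $M$ be the expected number of points used up to time $T$ that satisfy $V_3<\Delta t$. We always have $M\le T(N+1/\Delta t)$. For unbiased points, $M\le TN$ whatever the time step.

**Proposition 5** *There is an absolute constant $\gamma>0$ such that, for all large $T$ and all points chosen in advance,*
$$M\le\exp\big(\gamma T/\sqrt{\log T}\big)\quad\Longrightarrow\quad\mathcal E(T)\ge\frac\gamma{\log T}.$$

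*Proof.* The parameter enters only through the $n:=d(d+1)$ positive rates $r_1(\theta),\dots,r_n(\theta)$ of (U4). A value $\tilde K_\theta(i,j)$ that depends on $\theta$ equals one of these rates if $i$ is a core. It lies in $(0,q/S]$ if $i$ is a token. Take $S$ so large that Proposition 3 applies and that, with probability at least $3/4$, no point used up to time $T$ satisfies $0<V_3\le q/S$.

Let $M_l(\theta)\in[0,M]$ be the expected number of points with $V_3<\Delta t\,r_l(\theta)$. If $\gamma$ is small enough, then $\#\Theta>(4nM+1)^n$. By the pigeonhole principle, there are distinct $\theta,\theta'\in\Theta$ with $|M_l(\theta)-M_l(\theta')|\le1/(4n)$ for every $l$. With probability at least $3/4$, no point distinguishes the thresholds $\Delta t\,r_l(\theta)$ and $\Delta t\,r_l(\theta')$ for any $l$.

Run the scheme for both kernels with the same initial particles and the same points. With probability at least $1/2$, every test in (5) has the same outcome, so the two runs coincide. By Proposition 3, there are $t\le T$ and $E\subset\mathbb N^*$ with
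$$\Delta:=|f_t^\theta(E)-f_t^{\theta'}(E)|\ge\gamma/\sqrt{\log T}.$$
When the runs coincide, the two squared errors add up to at least $\Delta^2/2$. One of the two mean square errors is therefore at least $\Delta^2/8$. ∎

**Corollary** *Let $T_N:=\log N\sqrt{\log\log N}$ and fix $a>0$. There are constants $\gamma$ and $C=C(a)$ such that the following hold for all large $N$.*

*(i) Under the hypotheses of Proposition 2, in particular for the stratified points, and with $\Delta t\le1/N$, we have $\mathcal E(\gamma T_N)\le N^{-1/2}$.*

*(ii) For any Latin points chosen in advance, if they are unbiased or if $\Delta t\ge N^{-a}$, we have $\mathcal E(CT_N)\ge\gamma/\log\log N$.*

*Proof.* For $T=\kappa T_N$ with $\kappa$ fixed, we have $T/\sqrt{\log T}\sim\kappa\log N$ and $\log T\sim\log\log N$. Apply Propositions 2 and 5. ∎

## 6 CONCLUSION

We have shown that, for kernels with $\tilde K\le1$, Smoluchowski's equation amplifies perturbations by $\exp(\Theta(T/\sqrt{\log T}))$ in the worst case. The exponential rate given by Gronwall's lemma is therefore never attained. With a small time step, the stratified scheme keeps a positive order of convergence up to a time of order $\log N\sqrt{\log\log N}$. Under the conditions of the Corollary, nets, lattices or correlations between time steps can extend this time by at most a constant factor.

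The lower bounds are asymptotic worst-case statements, with very large constants. The kernels and initial data depend on $T$, the kernels are not monotone, and the set $E$ that reveals the error need not be an interval. We do not know the horizon for monodisperse initial data, for smooth homogeneous kernels, or when the error is measured only through a few moments.
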